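# Mann Iteration with Asymptotically Invariant Means on Weakly Compact Convex Sets with Opial's Property

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n$ for a nonexpansive semigroup on a weakly compact convex set with Opial's property. We prove weak convergence to a common fixed point when $\sum(1-\alpha_n)=\infty$ and the means $\mu_n$ are asymptotically left invariant in norm. We require that the means be defined on a sufficiently large function space (for instance, all bounded functions) or that the semigroup be left amenable. The Banach space need not be uniformly or strictly convex. The same result holds for the weak\* topology of a separable dual space such as $\ell^1$. On norm compact convex sets the convergence is strong, and weak\* asymptotic invariance can replace invariance in norm.

2020 *Mathematics Subject Classification.* Primary 47H09, 47H20; Secondary 47J26, 43A07.

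*Key words and phrases.* Common fixed point, Mann iteration, nonexpansive semigroup, Opial's property, invariant mean, invariant measure.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $E$ and let $S$ be a semigroup. A nonexpansive semigroup on $C$ is a family $\mathcal S=\{T(t):t\in S\}$ of self-mappings of $C$ with $T(st)=T(s)T(t)$ and $\|T(t)x-T(t)y\|\le\|x-y\|$. Its set of common fixed points is written $F(\mathcal S)$.

For a single nonexpansive mapping $T$, the process $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ goes back to Mann [10]. Reich [13] proved its weak convergence in uniformly convex spaces with a Fréchet differentiable norm, when $T$ has a fixed point and $\sum\alpha_n(1-\alpha_n)=\infty$. Edelstein and O'Brien [6] showed that, for constant $\alpha_n\in(0,1)$ and weakly compact $C$, Opial's condition [12] alone is enough.

For semigroups, Atsushiba and Takahashi [2] introduced the process
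$$x_1\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n,\tag{1}$$
where $T_\mu x$ is the average of the orbit of $x$ with respect to a mean $\mu$. Their main result [2, Theorem 3.4] gives weak convergence to a common fixed point when $E$ is a Hilbert space, $C$ is closed, $F(\mathcal S)\ne\emptyset$, $0\le\alpha_n\le a<1$ and $\|\mu_n-l_s^*\mu_n\|\to0$ for all $s\in S$. Versions for uniformly convex spaces with Opial's condition or a Fréchet differentiable norm followed in [3] and [1].

Without strict convexity, the closest results known to us concern commutative semigroups. Suzuki [14, Theorem 6] proved strong convergence of (1) for norm compact $C$ and weak\* asymptotically invariant means, assuming $\|\mu_{n+1}-\mu_n\|\to0$ and $0<\liminf\alpha_n\le\limsup\alpha_n<1$; see also Miyake and Takahashi [11]. For weakly compact sets in spaces with Opial's property, he treated one fixed invariant mean and $\alpha_n=1/2$ [14, Theorem 8].

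In this paper we prove that (1) converges weakly on every weakly compact convex set with Opial's property, whenever $\|\mu_n-l_s^*\mu_n\|\to0$ for all $s$ and $\sum(1-\alpha_n)=\infty$ (Theorem 3.5). We need any one of the following three conditions:

- the domain of the means contains the bounded Lipschitz functions of the orbits, as it does in all the corollaries of [2];
- $S$ is left amenable;
- $E$ is uniformly convex and $F(\mathcal S)\neq\emptyset$.

The first two require no convexity property of the norm, and the third makes [2, Theorem 3.4] a special case. Under the same alternatives, Section 4 gives strong convergence theorems for compact sets and compact mappings; these contain [2, Theorem 4.1] and [14, Theorem 6]. Our results do not contain the known theorems for Fréchet differentiable norms, since such norms may lack Opial's property.

The argument of [2] rests on $\|T(t)x_n-x_n\|\to0$, which is false in our setting (Example 5.1). We instead obtain from the iteration an invariant measure on a compactification of $C$. Opial's property shows that its image $m$ under the weak limit map is invariant too, although the mappings $T(t)$ need not be weakly continuous. The quantity $\int\|x_n-y\|^2dm(y)$ is then nonincreasing, and this forces $m$ to be a point mass.

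## 2. Preliminaries

Throughout, either $E$ is any real Banach space and $\tau$ is its weak topology, or $E$ is a separable dual space and $\tau$ is its weak\* topology. We write $E'$ for the space of $\tau$-continuous linear functionals. Unless stated otherwise, $C$ is a nonempty $\tau$-compact convex subset of $E$ and $\mathcal S$ is a nonexpansive semigroup on $C$. We use two standard facts.

**(F1)** If $A$ is a bounded subset of $C\times\mathbb R^2$, where $C$ carries $\tau$, then every point of the closure of $A$ is the limit of a sequence in $A$.

**(F2)** The support $Y$ of a Radon probability measure $m$ on $(C,\tau)$ is norm separable.

For the weak topology, (F1) is a form of the Eberlein–Šmulian theorem [7], and (F2) is a theorem of Grothendieck [8, 466A]. In the weak\* case, $C$ is $\tau$-metrizable and norm separable, so both are immediate. Since closed balls are $\tau$-closed, $\tau$ and the norm have the same Borel sets on $Y$. Thus $m$ is a Borel probability on the Polish space $(Y,\|\cdot\|)$, and so it is tight for the norm. Integrals with respect to $m$ are taken over $Y$.

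We say that $C$ has *Opial's property* if
$$\liminf_k\|z_k-z\|<\liminf_k\|z_k-y\|$$
whenever a sequence $\{z_k\}\subset C$ is $\tau$-convergent to $z$ and $y\in C\setminus\{z\}$. This holds in $\ell^p$-sums of finite-dimensional spaces, for the weak topology if $1<p<\infty$ and for the natural weak\* topology if $p=1$. Every separable Banach space has an equivalent norm for which it holds with the weak topology [5].

Let $B(S)$ be the space of bounded real functions on $S$ with the supremum norm, and put $(l_sh)(t)=h(st)$. We fix a subspace $D$ of $B(S)$ which contains the constants, is invariant under every $l_s$, and contains $t\mapsto\langle T(t)x,f\rangle$ for all $x\in C$ and $f\in E'$. A *mean* on $D$ is a functional $\mu\in D^*$ with $\|\mu\|=\mu(1)=1$; we also write $\mu_t\,h(t)$ for $\mu(h)$. It is *left invariant* if $l_s^*\mu=\mu$ for all $s$. The semigroup $S$ is *left amenable* if $B(S)$ has a left invariant mean. All commutative semigroups are left amenable.

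As in [15], a mean $\mu$ on $D$ defines a nonexpansive mapping $T_\mu:C\to C$ by
$$\langle T_\mu x,f\rangle=\mu_t\langle T(t)x,f\rangle\qquad(f\in E').$$
The point $T_\mu x$ lies in the $\tau$-closed convex hull of $\{T(t)x:t\in S\}$.

We next recall the Samuel compactification of the metric space $C$. Map $x\in C$ to $(\varphi(x))_\varphi$, where $\varphi$ runs over the real Lipschitz functions on $C$. Let $X$ be the closure of the image in the product topology. Then $X$ is a compact Hausdorff space containing $C$ as a dense subset, and the inclusion is norm continuous. Lipschitz functions extend continuously to $X$, and by the Stone–Weierstrass theorem they are dense in the space $\mathcal C(X)$ of continuous functions. Since $\varphi\circ T(s)$ is Lipschitz whenever $\varphi$ is, each $T(s)$ extends to a continuous self-mapping of $X$. We keep the same symbols for all these extensions.

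If a net in $C$ converges to $\omega\in X$, then every $f\in E'$ converges along it, so the net is $\tau$-convergent in $C$. This defines a continuous mapping $\pi:X\to(C,\tau)$ with $\langle\pi\omega,f\rangle=f(\omega)$, and $\pi$ is the identity on $C$.

For $y\in C$, let $d_y\in\mathcal C(X)$ be the extension of $x\mapsto\|x-y\|$. The functions $y\mapsto d_y(\omega)$ are types in the sense of Krivine and Maurey [9]. By continuity,
$$d_{T(s)y}(T(s)\omega)\le d_y(\omega)\qquad(s\in S,\ y\in C,\ \omega\in X).\tag{2}$$
We call $\omega\in X$ an *Opial point* if
$$d_{\pi\omega}(\omega)<d_y(\omega)\quad\text{for all }y\in C\setminus\{\pi\omega\}.\tag{3}$$
Every point of $C$ is an Opial point. If $C$ has Opial's property, then every point of $X$ is one. Indeed, $(\pi\omega,d_{\pi\omega}(\omega),d_y(\omega))$ lies in the closure of $\{(z,\|z-\pi\omega\|,\|z-y\|):z\in C\}$, so (F1) reduces (3) to the inequality for sequences.

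An *invariant measure* will mean a Radon probability measure $\lambda$ on $X$ such that $\lambda(\varphi\circ T(s))=\lambda(\varphi)$ for all $\varphi\in\mathcal C(X)$ and $s\in S$. Continuous images of Radon measures are Radon, so this equality extends to bounded Borel functions. Also, each $T(s)$ maps $\operatorname{supp}\lambda$ into itself. For earlier uses of invariant measures in the fixed point theory of nonexpansive semigroups, see [16].

## 3. Weak convergence theorems under Opial's condition

In Sections 3 and 4, $\{\mu_n\}$ is a sequence of means on $D$, the numbers $\alpha_n\in[0,1]$ satisfy
$$\sum_{n=1}^\infty(1-\alpha_n)=\infty,\tag{4}$$
and $\{x_n\}$ is given by (1). We put $u_n=T_{\mu_n}x_n$. The three alternatives mentioned in the introduction are:

- **(I)** $D$ contains $t\mapsto\varphi(T(t)x)$ for every $x\in C$ and every bounded Lipschitz function $\varphi:E\to\mathbb R$.
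- **(II)** $S$ is left amenable.
- **(III)** $E$ is uniformly convex and $F(\mathcal S)\ne\emptyset$.

Every Lipschitz function on $C$ is the restriction of a function $\varphi$ as in (I). Condition (I) holds if $D=B(S)$. It also holds if $D$ consists of all bounded continuous functions on a semitopological semigroup and the orbits are norm continuous.

We consider two forms of asymptotic invariance:

- **(A)** $\|\mu_n-l_s^*\mu_n\|\to0$ for all $s\in S$.
- **(B)** $C$ is norm compact, and $\mu_n(h)-\mu_n(l_sh)\to0$ for all $h\in D$ and $s\in S$.

Our first lemma transfers invariance from $X$ to $C$.

**Lemma 3.1.** *Let $\lambda$ be an invariant measure whose support consists of Opial points, and let $m$ be its image under $\pi$. Then*
$$\int\varphi(T(s)y)\,dm(y)=\int\varphi(y)\,dm(y)$$
*for every $s\in S$ and every Lipschitz function $\varphi$ on $C$.*

*Proof.* The function $\chi=\inf_{y\in C}d_y$ is bounded and upper semicontinuous on $X$. For $\omega\in\operatorname{supp}\lambda$, (2) and (3) give
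$$\chi(T(s)\omega)\le d_{T(s)\pi\omega}(T(s)\omega)\le d_{\pi\omega}(\omega)=\chi(\omega).$$
The two ends have the same integral, so equality holds throughout for almost every $\omega$. Since $T(s)\omega$ is also an Opial point, we obtain
$$\pi(T(s)\omega)=T(s)\pi\omega\quad\text{for $\lambda$-almost every }\omega.$$
Let $Y$ be the support of the Radon measure $m$. By (F2), the function $h=(1_Y\varphi)\circ\pi$ is Borel on $X$. For almost every $\omega$, both $\pi\omega$ and $\pi(T(s)\omega)$ belong to $Y$. Hence $h(\omega)=\varphi(\pi\omega)$ and $h(T(s)\omega)=\varphi(T(s)\pi\omega)$ almost everywhere. The assertion is therefore the equality $\lambda(h\circ T(s))=\lambda(h)$. □

Let $\mathcal G$ be the set of convex, Lipschitz, $\tau$-lower semicontinuous functions $g:C\to\mathbb R$ such that $g\circ T(s)\le g$ for all $s\in S$. For example, $d_w\in\mathcal G$ when $w\in F(\mathcal S)$.

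Call a set $A$ of positive integers *negligible* if $\sum_{n\in A}(1-\alpha_n)<\infty$. Call an ultrafilter *admissible* if it contains no negligible set. By (4), the negligible sets form a proper ideal containing the finite sets. Hence admissible ultrafilters exist and are free, and every non-negligible set belongs to one of them.

**Lemma 3.2.** *Let $g\in\mathcal G$. Then $\{g(x_n)\}$ is nonincreasing, and $\lim_{\mathcal U}g(u_n)=\lim_ng(x_n)$ for every admissible ultrafilter $\mathcal U$.*

*Proof.* The set $\{z\in C:g(z)\le g(x_n)\}$ is convex and $\tau$-closed, and it contains the orbit of $x_n$. So it contains $u_n$. By convexity,
$$0\le(1-\alpha_n)\bigl(g(x_n)-g(u_n)\bigr)\le g(x_n)-g(x_{n+1}).$$
Since $g$ is bounded, the right side is summable. Thus $\{n:g(x_n)-g(u_n)>\varepsilon\}$ is negligible for every $\varepsilon>0$. □

The next lemma is the only place where the asymptotic invariance of the means is used.

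**Lemma 3.3.** *Assume one of* (I)–(III) *and one of* (A), (B). *For every admissible ultrafilter $\mathcal U$ there is an invariant measure $\lambda$ such that*
$$\lim_{\mathcal U}\langle u_n,f\rangle=\lambda(f)\qquad(f\in E'),\tag{5}$$
$$\lim_{\mathcal U}\|u_n-y\|\le\lambda(d_y)\qquad(y\in C),\tag{6}$$
$$\lambda(g)\le\lim_ng(x_n)\qquad(g\in\mathcal G).\tag{7}$$

*Proof.* Fix $s\in S$ and put $u_n^s=T_{l_s^*\mu_n}x_n$. Let $\varphi$ be a Lipschitz function on $C$ with $\varphi(T(\cdot)x)\in D$ for all $x\in C$. We claim that
$$\lim_{\mathcal U}(\mu_n-l_s^*\mu_n)_t\,\varphi(T(t)x_n)=0\qquad\text{and}\qquad\lim_{\mathcal U}\|u_n^s-u_n\|=0.\tag{8}$$
Under (A), both assertions follow from the boundedness of $C$. Under (B), $x_n$ converges in norm along $\mathcal U$ to some $z\in C$. Then $\varphi(T(\cdot)x_n)\to\varphi(T(\cdot)z)$ uniformly on $S$ along $\mathcal U$, which gives the first assertion. Taking $\varphi\in E'$ shows that $u_n^s-u_n\to0$ in $\tau$ along $\mathcal U$. On the norm compact set $C-C$ this is norm convergence, so (8) is proved.

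By the Hahn–Banach theorem, extend $\mu_n$ to a mean $\bar\mu_n$ on $B(S)$. Define Radon probability measures on $X$ by
$$\lambda_\circ(\varphi)=\lim_{\mathcal U}(\bar\mu_n)_t\,\varphi(T(t)x_n),\qquad\lambda_s(\varphi)=\lambda_\circ(\varphi\circ T(s))\qquad(\varphi\in\mathcal C(X)).$$
For $f\in E'$, $y\in C$ and $g\in\mathcal G$ we have
$$\langle u_n^s,f\rangle=(\bar\mu_n)_t\langle T(st)x_n,f\rangle,\qquad\|u_n^s-y\|\le(\bar\mu_n)_t\|T(st)x_n-y\|,$$
and $g(T(st)x_n)\le g(x_n)$. The same relations hold with $s$ omitted. By (8), therefore, $\lambda_\circ$ and every $\lambda_s$ satisfy (5)–(7). It remains to obtain invariance.

In case (I), the first part of (8) gives $\lambda_s(\varphi)=\lambda_\circ(\varphi)$ for all Lipschitz $\varphi$. By density, $\lambda=\lambda_\circ$ is invariant.

In case (II) we average as in Day's fixed point theorem [4]. Let $\nu$ be a left invariant mean on $B(S)$ and put $\lambda(\varphi)=\nu_t\,\lambda_t(\varphi)$. Then $\lambda$ satisfies (5)–(7), and
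$$\lambda(\varphi\circ T(s))=\nu_t\,\lambda_{st}(\varphi)=\lambda(\varphi).$$

In case (III), $E$ is reflexive and $E'=E^*$. Take $w\in F(\mathcal S)$. By Lemma 3.2,
$$r:=\lim_n\|x_n-w\|=\lim_{\mathcal U}\|u_n-w\|.$$
If $r=0$, then $\lambda_\circ=\delta_w$ is invariant. Let $r>0$. Choose $f_n\in E^*$ of norm one with $\langle u_n-w,f_n\rangle=\|u_n-w\|$, and put
$$h_n(t)=2\|x_n-w\|-\langle T(t)x_n+T(st)x_n-2w,f_n\rangle\ge0.$$
By (8), $\lim_{\mathcal U}\mu_n(h_n)=0$. The points $T(t)x_n$ and $T(st)x_n$ lie in the ball about $w$ of radius $\|x_n-w\|\in[r,\|x_1-w\|]$. Given $\varepsilon>0$, uniform convexity yields $\delta>0$, independent of $n$ and $t$, such that $\|T(st)x_n-T(t)x_n\|\ge\varepsilon$ implies $h_n(t)\ge\delta$. Consequently
$$(\bar\mu_n)_t\|T(st)x_n-T(t)x_n\|\le\varepsilon+\delta^{-1}\mu_n(h_n)\operatorname{diam}C.$$
The left side thus tends to $0$ along $\mathcal U$. Hence $\lambda_s$ and $\lambda_\circ$ agree on Lipschitz functions, and $\lambda=\lambda_\circ$ is invariant. □

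Both the weak and the strong convergence theorems will follow from the next lemma. For $w\in F(\mathcal S)$ put
$$R(w)=\lim_n\|x_n-w\|.$$

**Lemma 3.4.** *Assume one of* (I)–(III) *and one of* (A), (B). *Suppose that the support of every invariant measure consists of Opial points. Then $F(\mathcal S)\ne\emptyset$, the function $R$ has a unique minimizer $p$ on $F(\mathcal S)$, and $x_n\to p$ in $\tau$. Moreover, there is an invariant measure $\lambda$ such that $\pi=p$ almost everywhere and $R(p)=\lambda(d_p)$.*

*Proof.* Fix an admissible ultrafilter $\mathcal U$ and take $\lambda$ from Lemma 3.3. Let $m$ be the image of $\lambda$ under $\pi$, let $Y$ be its support, and define
$$g(x)=\int\|x-y\|^2\,dm(y)\qquad(x\in C).$$
This function is convex and Lipschitz. It is $\tau$-lower semicontinuous by Fatou's lemma and (F1). By Lemma 3.1,
$$g(T(s)x)=\int\|T(s)x-T(s)y\|^2\,dm(y)\le g(x).$$
Thus $g\in\mathcal G$.

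We first show that $m$ is a point mass. The functions $y\mapsto\|u_n-y\|^2$ are uniformly bounded and equi-Lipschitz on $C$. They therefore converge along $\mathcal U$ uniformly on norm compact sets. Since $m$ is tight, the limit along $\mathcal U$ can be taken under the integral sign.

Also, $y\mapsto d_y^2$ is a bounded Lipschitz mapping of the separable set $Y$ into $\mathcal C(X)$. Its Bochner integral agrees with $g$ on $C$, hence on $X$, and so $\lambda(g)=\int\lambda(d_y^2)\,dm(y)$.

Using Lemma 3.2, (6), the Cauchy–Schwarz inequality and (7), we get
$$\begin{aligned}\lim_ng(x_n)=\lim_{\mathcal U}g(u_n)&=\int\lim_{\mathcal U}\|u_n-y\|^2\,dm(y)\le\int\lambda(d_y)^2\,dm(y)\\&\le\int\lambda(d_y^2)\,dm(y)=\lambda(g)\le\lim_ng(x_n).\end{aligned}$$
Equality holds throughout. Hence the norm closed set
$$Y_1=\{y\in Y:\lambda(d_y^2)=\lambda(d_y)^2\}$$
has $m(Y_1)=1$. For $y\in Y_1$, the continuous function $d_y$ has zero variance, so it is constant on $\operatorname{supp}\lambda$.

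Let $\omega,\omega'\in\operatorname{supp}\lambda\cap\pi^{-1}(Y_1)$, and put $y=\pi\omega$ and $y'=\pi\omega'$. If $y\ne y'$, then (3) gives
$$d_y(\omega)<d_{y'}(\omega)=d_{y'}(\omega')<d_y(\omega')=d_y(\omega),$$
which is impossible. So $\pi$ equals some $p\in C$ almost everywhere, and $m=\delta_p$. Lemma 3.1 with $\varphi=d_p$ shows that $p\in F(\mathcal S)$. By (5),
$$\lim_{\mathcal U}\langle u_n,f\rangle=\langle p,f\rangle\qquad(f\in E').\tag{9}$$

Next we identify $p$. For $w\in F(\mathcal S)$, Lemma 3.2, (6) and (7) give
$$R(w)=\lim_{\mathcal U}\|u_n-w\|\le\lambda(d_w)\le R(w).$$
If $w\ne p$, then $d_p<d_w$ almost everywhere by (3), and so $R(p)=\lambda(d_p)<\lambda(d_w)=R(w)$. Thus $p$ is the unique minimizer of $R$. In particular, $p$ does not depend on $\mathcal U$.

Finally, fix $f\in E'$ and $\varepsilon>0$. Since (9) holds for every admissible ultrafilter, the set $A=\{n:|\langle u_n-p,f\rangle|>\varepsilon\}$ is negligible. Put $M=\|f\|\operatorname{diam}C$ and $b_n=\max\{|\langle x_n-p,f\rangle|-\varepsilon,0\}$. By (1),
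$$b_{n+1}\le\alpha_nb_n+M(1-\alpha_n)1_A(n).$$
For $n\ge k$ it follows that
$$b_{n+1}\le b_k\prod_{j=k}^n\alpha_j+M\sum_{j\in A,\ j\ge k}(1-\alpha_j).$$
By (4), the product tends to $0$ as $n\to\infty$. Letting $n\to\infty$ and then $k\to\infty$, we obtain $b_n\to0$. As $f$ and $\varepsilon$ were arbitrary, $x_n\to p$ in $\tau$. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $\tau$ be the weak topology of a Banach space $E$, or the weak\* topology of a separable dual space $E$. Let $C\subset E$ be a nonempty $\tau$-compact convex set with Opial's property, let $\mathcal S=\{T(t):t\in S\}$ be a nonexpansive semigroup on $C$, and let $D$ be as in Section 2. Assume one of* (I)–(III). *Let $\{\mu_n\}$ be means on $D$ with $\|\mu_n-l_s^*\mu_n\|\to0$ for every $s\in S$, and let $\alpha_n\in[0,1]$ satisfy $\sum(1-\alpha_n)=\infty$.*

*Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n$$
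*converges in $\tau$ to a common fixed point $Qx_1$ of $\mathcal S$. This point is the unique minimizer of $w\mapsto\lim_n\|x_n-w\|$ on $F(\mathcal S)$, and $Q$ is a nonexpansive retraction of $C$ onto $F(\mathcal S)$.*

*Proof.* Every point of $X$ is an Opial point, so Lemma 3.4 gives the convergence and identifies the limit. Each mapping $x_1\mapsto x_n$ is nonexpansive and fixes $F(\mathcal S)$ pointwise. Since the norm is $\tau$-lower semicontinuous, $Q$ has the same two properties. □

**Remark 3.6.** Suppose that $E$ is reflexive or $\tau$ is the weak\* topology. Then the compactness assumption on $C$ can be replaced by the assumptions that $C$ is $\tau$-closed and $F(\mathcal S)\neq\emptyset$. Indeed, take $w\in F(\mathcal S)$ and, as in [2], apply the theorem to the invariant $\tau$-compact sets $\{z\in C:\|z-w\|\le r\}$ with $r\ge\|x_1-w\|$. For a Hilbert space, case (III) thus gives [2, Theorem 3.4] with (4) in place of $\alpha_n\le a<1$. We do not know whether the assumption that one of (I)–(III) holds can be omitted.

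In the following corollaries, $C$ is a nonempty $\tau$-compact convex set with Opial's property, $x_1\in C$, and (4) holds. For instance, $C$ may be any nonempty weak\* compact convex subset of $\ell^1=c_0^*$.

**Corollary 3.7.** *Let $T:C\to C$ be nonexpansive. Let $q_{n,k}\ge0$ satisfy $\sum_{k\ge0}q_{n,k}=1$ and $\sum_{k\ge0}|q_{n,k+1}-q_{n,k}|\to0$. Then the sequence*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\sum_{k=0}^\infty q_{n,k}T^kx_n$$
*converges in $\tau$ to a fixed point of $T$.*

*Proof.* Take $S=\{0,1,2,\dots\}$, $D=B(S)$ and $\mu_n(h)=\sum_kq_{n,k}h(k)$. Put $v_n=\sum_k|q_{n,k+1}-q_{n,k}|$. Since $q_{n,0}\le v_n$, we have $\|\mu_n-l_j^*\mu_n\|\le2jv_n\to0$ for each $j$. Theorem 3.5 applies. □

**Corollary 3.8.** *Let $T,U:C\to C$ be commuting nonexpansive mappings, and let $\{N_n\}$ be positive integers tending to infinity. Then the sequence*
$$x_{n+1}=\alpha_nx_n+\frac{1-\alpha_n}{N_n^2}\sum_{i,j=0}^{N_n-1}U^iT^jx_n$$
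*converges in $\tau$ to a common fixed point of $T$ and $U$.*

*Proof.* Take $S=\{0,1,2,\dots\}^2$ and $D=B(S)$. The uniform mean $\mu_n$ on $\{0,\dots,N_n-1\}^2$ satisfies $\|\mu_n-l_{(i,j)}^*\mu_n\|\le2(i+j)/N_n$. □

**Corollary 3.9.** *Let $\{T(t):t\ge0\}$ be a one-parameter nonexpansive semigroup on $C$ with norm continuous orbits, and let $0<s_n\to\infty$. Then the sequence*
$$x_{n+1}=\alpha_nx_n+\frac{1-\alpha_n}{s_n}\int_0^{s_n}T(t)x_n\,dt$$
*converges in $\tau$ to a common fixed point.*

*Proof.* Let $D$ be the space of bounded continuous functions on $[0,\infty)$ and let $\mu_n$ be the average over $[0,s_n]$. Then $\|\mu_n-l_s^*\mu_n\|\le2s/s_n$. □

**Corollary 3.10.** *Let $\mathcal S$ and $D$ satisfy one of* (I)–(III), *and let $\mu$ be a left invariant mean on $D$. Then $T_\mu^nx$ converges in $\tau$ to a point of $F(\mathcal S)$ for every $x\in C$.*

*Proof.* Take $\mu_n=\mu$ and $\alpha_n=0$ in Theorem 3.5. □

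## 4. Strong convergence theorems

In this section Opial's property is not assumed. Our first theorem removes from [14, Theorem 6] the condition $\|\mu_{n+1}-\mu_n\|\to0$, replaces the bounds on $\alpha_n$ by (4), and allows noncommutative semigroups.

**Theorem 4.1.** *Let $\mathcal S$ be a nonexpansive semigroup on a nonempty norm compact convex subset $C$ of a Banach space. Let $D$ be as in Section 2 and assume one of* (I)–(III). *Suppose that $\mu_n(h)-\mu_n(l_sh)\to0$ for all $h\in D$ and $s\in S$, and that $\sum(1-\alpha_n)=\infty$. Then the sequence* (1) *converges strongly to a common fixed point of $\mathcal S$.*

*Proof.* Here $X=C$, so every point of $X$ is an Opial point, and (B) holds. Lemma 3.4 gives weak convergence to a common fixed point. On $C$ the weak and norm topologies coincide. □

The setting of [2, Theorem 4.1] reduces to this one. If $C$ is closed and convex and $\bigcup_tT(t)(C)$ lies in a compact set $K\subset C$, replace $C$ by the invariant set $\overline{\operatorname{co}}(K\cup\{x_1\})$, which is compact by Mazur's theorem.

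When the means are asymptotically invariant in norm, one compact mapping in the semigroup is enough.

**Theorem 4.2.** *Let $\mathcal S$ be a nonexpansive semigroup on a nonempty $\tau$-compact convex set $C$, and suppose that $T(s_0)(C)$ is relatively norm compact for some $s_0\in S$. Let $D$ be as in Section 2 and assume one of* (I)–(III). *If $\|\mu_n-l_s^*\mu_n\|\to0$ for all $s\in S$ and $\sum(1-\alpha_n)=\infty$, then the sequence* (1) *converges strongly to a common fixed point of $\mathcal S$.*

*Proof.* The norm closure $K$ of $T(s_0)(C)$ is compact, hence closed in $X$. By continuity, $T(s_0)(X)\subset K$. So every invariant measure is supported by $K$, and $K\subset C$ consists of Opial points. Take $p$ and $\lambda$ from Lemma 3.4. Since $\pi$ is the identity on $K$, we have $\lambda=\delta_p$. Therefore $\lim_n\|x_n-p\|=\lambda(d_p)=0$. □

## 5. Examples

Under the hypotheses of Theorem 3.5, neither $\{T_{\mu_n}x_n\}$ nor $\{x_n\}$ need be an approximate fixed point sequence. Thus Lemmas 3.1 and 3.3 of [2] do not extend to our setting.

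**Example 5.1.** Let $E$ be the $\ell^2$-sum of countably many copies of $(\mathbb R^2,\|\cdot\|_\infty)$. Its closed unit ball $C$ is weakly compact and has Opial's property. Let $J$ replace every block $(a,b)$ by $(-a,|a|)$. Let $A_n$ act on $x$ as follows:

- the blocks before the $n$-th become $0$;
- the $n$-th block becomes $(r,r)$, where $r$ is the norm of the vector formed by the first $n$ blocks of $x$;
- every later block $(a,b)$ becomes $(a,|a|)$.

These mappings are nonexpansive and fix $0$, so they map $C$ into itself. Let $S$ be the semigroup they generate, and let $D=B(S)$.

We have $J^2A_n=A_n$, and for $k<n$ we have $A_kA_n=A_n$ and $A_kJA_n=JA_n$. So left multiplication by a given $s\in S$ permutes $\{A_n,JA_n\}$ for all large $n$. Hence $\mu_n=\frac12(\delta_{A_n}+\delta_{JA_n})$ satisfies (A).

Take $\alpha_n=0$ and a unit vector $x_1$ supported in the first block. By induction, $x_{n+1}=T_{\mu_n}x_n$ has $n$-th block $(0,1)$ and all other blocks zero. Thus $x_n\to0\in F(\mathcal S)$ weakly, as Theorem 3.5 asserts. But $Jx_n=0$, so $\|Jx_n-x_n\|=1$, for every $n\ge2$.

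Next we give a family of spaces in which Opial's property is exactly what is needed. Let $\Phi$ be a norm on $\mathbb R^2$ with $\Phi(a,b)=\Phi(|a|,|b|)$ and $\Phi(0,1)=1$. Such a norm is nondecreasing in $|a|$ and $|b|$. Let $E_\Phi$ be $\mathbb R\times\ell^2$ with $\|(a,v)\|=\Phi(a,\|v\|_2)$.

**Proposition 5.2.** *If $\Phi(c,1)>1$ for all $c>0$, then $E_\Phi$ has Opial's property. Otherwise there is a commutative nonexpansive semigroup with a common fixed point, on a weakly compact convex subset of $E_\Phi$, such that* (1) *fails to converge weakly for $\alpha_n=0$ and some means on $B(S)$ satisfying* (A).

*Proof.* If $z_k=(a_k,v_k)\to0$ weakly and $\|v_k\|_2\to r$, then
$$\|z_k\|\to r,\qquad\|z_k-(a,v)\|\to\Phi\Bigl(a,\sqrt{r^2+\|v\|_2^2}\Bigr)\ge r.\tag{10}$$
In the first case the inequality is strict whenever $(a,v)\ne0$. Passing to subsequences gives Opial's property.

Now let $\Phi(c,1)=1$ for some $c>0$, and put $C=[0,c]\times\{v:\|v\|_2\le1\}$. With $\{e_k\}$ the standard basis of $\ell^2$, define
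$$V_nv=\Bigl(\sum_{k\le n}\langle v,e_k\rangle^2\Bigr)^{1/2}e_n+\sum_{k>n}\langle v,e_k\rangle e_k,\qquad\psi(v)=c\Bigl(\sum_k\langle v,e_{2k}\rangle^2\Bigr)^{1/2},$$
and put $T(n)(a,v)=(\psi(V_nv),V_nv)$. Each $V_n$ is nonexpansive and preserves the norm, and $V_nV_k=V_{\max\{n,k\}}$. Moreover,
$$\|T(n)(a,v)-T(n)(a',v')\|\le\Phi(c,1)\|v-v'\|_2\le\|(a,v)-(a',v')\|.$$
So $\{T(n)\}$ is a nonexpansive semigroup on $C$ fixing $0$, indexed by the positive integers with the operation $\max$. The means $\mu_n=\delta_n$ satisfy $l_s^*\mu_n=\mu_n$ for $n\ge s$. Starting from $x_1=(0,e_1)$, we get $x_{n+1}=(\psi(e_n),e_n)$, whose first coordinate alternates between $0$ and $c$. □

By (10), the strict inequality in Opial's property cannot be replaced by a non-strict one in Theorem 3.5. The choice $\Phi(a,b)=\max\{|b|,\theta\sqrt{a^2+b^2}\}$ with $0<\theta<1$ shows that this failure occurs for norms arbitrarily close to a Hilbert norm.

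**Remark 5.3.** Condition (4) is needed. If $\sum(1-\alpha_n)<\infty$ and no $\alpha_n$ vanishes, then the mappings $T(t)=0$ on $[0,1]$ with $x_1=1$ give $x_n\to\prod\alpha_n>0$.

Compactness cannot be omitted from (B), even in Hilbert space. Let $S=\mathbb Z$ act by shifts on the unit ball of $\ell^2(\mathbb Z)$, and let $D$ consist of the functions having a limit as $|t|\to\infty$. The means $\mu_{2k-1}=\delta_k$ and $\mu_{2k}=\delta_{-k}$ satisfy $\mu_n(h)-\mu_n(l_sh)\to0$ for all $h\in D$ and $s\in S$. Yet for $\alpha_n=0$ and $x_1\ne0$ we have $x_{2k+1}=x_1$, while $x_{2k}\to0$ weakly.
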